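\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{defnt}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\smin}{smin}
\DeclareMathOperator{\rank}{rank}

\title{Asymptotic Decompositions of DP Problems with Randomly Coupled Linear Dynamics over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamic programming (DP) problems with linear dynamics over a fixed finite field. The state-space is a direct sum of many invariant subspaces of bounded dimension, and the cost is a sum of bounded costs on these subspaces. The known exact decompositions of such problems place severe restrictions on the input matrix. We show that a decomposition of a different kind holds asymptotically for almost every input matrix. Each subsystem solves its own entropy-regularized problem, and the subsystems are coordinated by a list of input waveforms and a temperature for each waveform. When sufficiently many shared inputs enter through a uniformly random matrix, the resulting value matches the optimal cost with high probability, up to an arbitrarily small fraction of the largest possible cost. The number of inputs needed is independent of the horizon and the discount factor, and the upper bound holds for all subsystem dynamics, costs and initial states at once. We use this result to determine the asymptotic effect of a random low-rank perturbation of the input matrix of a decomposable system, and to show that random couplings are nearly optimal among all couplings against worst-case input disturbances known in advance. For Hamming-type costs, a fixed horizon and a large field, we also compute near-optimal policies in polynomial time.
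\end{abstract}

\section{Introduction}

Dynamic programming (DP) \cite{Bellman} solves a sequential decision problem by a recursion over its state-space. For real linear dynamics and quadratic costs, the recursion collapses to a Riccati equation. Over a finite field no comparable simplification is available, and a system made of $r$ small subsystems requires a table whose size is exponential in $r$.

Decomposition is the usual remedy. When the subsystems interact through a real-valued budget, one can price the budget and solve them separately, and under suitable conditions the error per subsystem vanishes as $r$ grows \cite{Whittle,WW,AM}. A linear coupling over a finite field offers no obvious budget to price. Tsakiris and Tarraf \cite{TT} took an algebraic route. They split the state-space of $x_{t+1}=Ax_t+Bu_t$ into $A$-invariant subspaces $\X_i$ over which the cost is additive. They proved that the problem decomposes exactly if
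\begin{equation}\label{eq:range}
\R(B)=\oplus_i\,[\R(B)\cap\X_i],
\end{equation}
and that for invertible $A$ their decompositions exist only in this case. Since (\ref{eq:range}) is restrictive, they asked what happens under small perturbations of such systems.

We show that there is a budget to price after all, namely the entropy of the signals that the subsystems receive. Fix a finite field and a bound on the dimension of the subsystems. For almost every coupling through sufficiently many shared inputs, we express the optimal cost, up to a small error per subsystem and per stage, in terms of independent subproblems (Theorem \ref{thm:main}). The two families of subproblems in \cite{TT} correspond to extreme values of the price. We then answer the perturbation question for random low-rank perturbations of $B$ (Theorem \ref{thm:pert}), and compute near-optimal policies for Hamming-type costs over large fields and fixed horizons (Theorem \ref{thm:policy}). Finally, we find the asymptotically best performance of \emph{any} coupling against worst-case input disturbances known in advance (Theorem \ref{thm:robust}).

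The closest earlier results concern random linear codes. Mosheiff, Resch, Ron-Zewi, Silas and Wootters \cite{MRRSW} proved that the entropies of the linear images of a distribution decide whether a random linear code contains a tuple of codewords with that distribution. Coordinate-dependent linear constraints are treated in \cite{LMS}. Our entropy constraints are of this kind, and for one instance of bounded horizon our primal formula is close to what their moment method gives. A DP problem, however, has exponentially many initial states and may have an arbitrarily long horizon. Guarantees that hold for all targets at once are known for the covering radius \cite{CHLL}, and \cite{Doron} proves finer uniform estimates for single codewords. For tuples of codewords under the block Hamming distance \cite{EFS}, Li, Shangguan and Wei \cite{LSW} determined the optimal covering rate, which is a static instance of the question in Theorem \ref{thm:robust}.

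Our main tool, which we believe to be new, is a formula for the entropy of a random linear image that holds \emph{simultaneously for all} product distributions on tuples of bounded size (Lemma \ref{lem:hash}). Its proof borrows the blowing-up argument of \cite{AD} and the second moment computation behind the leftover hash lemma \cite{ILL}. Soft Bellman equations are well known \cite{Todorov}, and nested temperatures also arise in generalized random energy models \cite{BK}.

Our decompositions are approximate, the errors are additive, and the constants are large. For general costs we compute the optimal value efficiently, but not an optimal policy. That task includes finding a near-closest codeword in a random binary linear code, for which no efficient algorithm is known.

Section \ref{sec:setup} states the problem and Section \ref{sec:decomp} introduces the subproblems. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:examples} contains examples, and Section \ref{sec:future} lists open questions.

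\emph{Notation:} $\F$ is the field with $q$ elements. Logarithms and the Shannon entropy $H$ are to base $q$ unless indicated otherwise. $\R(\cdot)$ denotes the range of a linear map. For a space $V$ of row vectors and a matrix $M$, we write $VM=\{aM: a\in V\}$. For a matrix $Y$ with $k$ columns and a subspace $L\subseteq\F^k$, $Y_L$ is the restriction of the map $a\mapsto Ya$ to $L$. A matrix $Y$ with $dr$ rows is split into \emph{blocks} $Y_1,\dots,Y_r$ of $d$ rows each.

\section{Problem Setup \& Statement}\label{sec:setup}

\subsection{Setup}

Let $\X=\X_1\oplus\dots\oplus\X_r$ with $\dim\X_i\le d$, and put $n=dr$. The $i^{th}$ subsystem evolves according to
\begin{equation}\label{eq:sys}
x_{i,t+1}=A_ix_{i,t}+D_iv_{i,t}+E_i(y_{i,t}+w_{i,t}),\qquad y_{i,t}=G_iu_t .
\end{equation}
Here $v_{i,t}\in\F^d$ is a private input and $u_t\in\F^m$, with $m\le n$, is a shared input. The disturbance $w_{i,t}\in\F^d$ is known in advance. The maps $A_i:\X_i\to\X_i$ and $D_i,E_i:\F^d\to\X_i$ are arbitrary linear maps. The matrices $G_i$ are the blocks of the \emph{coupling} $G\in\F^{n\times m}$.

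\begin{prob}\label{prob:dp}
Given costs $g_i:\X_i\to[0,1]$, an initial state $x_0$, a horizon $1\le T\le\infty$ and a discount factor $\alpha\in(0,1]$, with $\alpha<1$ if $T=\infty$, choose the private and shared inputs to minimize
\[
J=\sum_{t=0}^{T}\alpha^t\sum_{i=1}^r g_i(x_{i,t}).
\]
\end{prob}

We denote the optimal cost by $J^*$ and put $\Gamma=\sum_{t=0}^T\alpha^t$, so that $0\le J^*\le\Gamma r$. An \emph{instance} consists of all the data except $G$, that is, of $(A_i,D_i,E_i,g_i)_i$, $x_0$, $w$, $T$ and $\alpha$.

\begin{remark}
After scaling the cost, every problem of \cite{TT} over $\F$ with $\dim\X_i\le d$ has this form, with $w=0$, $D_i=0$ and $E_i$ onto. A uniformly random $G$ then gives a uniformly random input matrix $B$. On the other hand, $m=0$ with general $D_i$ gives the systems satisfying (\ref{eq:range}). The shared inputs perturb the input matrix of such a system by a matrix of rank at most $m$.
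\end{remark}

\subsection{The DP Solution}

Let $T$ be finite. A \emph{signal} is a matrix $y\in\F^{n\times T}$ whose columns are indexed by time. Let $F_i(y_i)\in[0,\Gamma]$ be the optimal cost of subsystem $i$ when $y_i$ is prescribed and only its private inputs are free. It is computed by the Bellman recursion on $\X_i$ alone. With $F(y)=\sum_iF_i(y_i)$, we have
\begin{equation}\label{eq:JF}
J^*=\min_{U\in\F^{m\times T}}F(GU),\qquad
\underline J:=\sum_i\min F_i\ \le\ J^*\ \le\ \overline J:=\sum_iF_i(0).
\end{equation}
The bound $\overline J$ ignores the shared inputs, and $\underline J$ gives each subsystem full control of its own signal. For $w=0$, these are the values of the first and second families of \cite{TT}, provided that $\R(B)\cap\X_i=\R(D_i)$ and each $G_i$ is onto.

\subsection{Problem Statement}

Both bounds in (\ref{eq:JF}) can be wrong by a constant fraction of $\Gamma r$. \textbf{Our question is whether the optimal cost of a typical coupled system can nevertheless be recovered from subproblems that each involve a single subsystem.}

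\section{DP Decompositions}\label{sec:decomp}

\subsection{A Family of Priced Subproblems}

For $\phi:\F^d\to\mathbb R$ and $\tau>0$, define the soft minimum
\[
\smin^\tau_c\phi(c)=-\tau\log\Big(q^{-d}\sum_{c\in\F^d}q^{-\phi(c)/\tau}\Big),
\]
and let $\smin^0$ be the ordinary minimum. Let $T$ be finite and let $V\subseteq\F^T$ be a subspace of dimension $k\ge0$. A \emph{price on $V$} is a pair $(W,\tau)$. The rows of $W\in\F^{k\times T}$, called \emph{waveforms}, form an ordered basis of $V$, and $\tau_1\ge\dots\ge\tau_k\ge0$ are their \emph{temperatures}.

\begin{prob}\label{prob:sub}
Given a price $(W,\tau)$, subsystem $i$ chooses the coefficients $c_1,\dots,c_k\in\F^d$ of the waveforms one after another. Its value is $J_i(W,\tau)=\phi_0$, where
\[
\phi_k(c_1,\dots,c_k)=F_i\big([c_1\cdots c_k]W\big),\qquad
\phi_{j-1}(c_1,\dots,c_{j-1})=\smin^{\tau_j}_{c_j}\phi_j(c_1,\dots,c_j).
\]
\end{prob}

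Problem \ref{prob:sub} involves neither $G$ nor the other subsystems. For $V=\{0\}$ its values add up to $\overline J$, and for $V=\F^T$ and $\tau=0$ they add up to $\underline J$. For $W=I$ and $D_i=0$, it is the Bellman recursion on $\X_i$ with soft minima in place of minima.

\subsection{Proposed Notion of Decomposition}

\begin{defnt}
For finite $T$ and real $m\ge0$, let
\begin{equation}\label{eq:Phi}
\Psi_m(V)=\sup_{(W,\tau)\text{ on }V}\Big\{\sum_{i=1}^rJ_i(W,\tau)-m\sum_{j=1}^{k}\tau_j\Big\},
\qquad
\Phi_m=\min_{V\subseteq\F^T}\Psi_m(V).
\end{equation}
For $T=\infty$, $\Phi_m$ is the limit of its finite horizon values, which exists by Proposition \ref{prop:closure}. The priced subproblems are an \emph{$\epsilon$-decomposition} of Problem \ref{prob:dp} if $|J^*-\Phi_m|\le\epsilon\Gamma r$.
\end{defnt}

The next definition identifies the resource that is being priced.

\begin{defnt}
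A \emph{product source} is a random matrix with $n$ rows whose $r$ blocks are independent. A product source $y\in\F^{n\times T}$ is \emph{$m$-admissible on $V$} if its rows lie in $V$ and
\[
H(yM)\ge(n-m)\dim(VM)\quad\text{for every matrix $M$ with $T$ rows.}
\]
\end{defnt}

If the rows of $W$ are a basis of $V$ and we write $y=YW$, this condition reads
\begin{equation}\label{eq:adm}
H(Y_L)\ge(n-m)\dim L\quad\text{for every subspace }L\subseteq\F^k .
\end{equation}
Thus $m$ shared inputs may remove $m$ units of entropy from each linear combination of time steps that does not vanish on $V$.

\section{Main Results}\label{sec:results}

Throughout, $q$ and $d$ are fixed and $0<\epsilon<1$. Probabilities refer to a uniformly random $G\in\F^{n\times m}$. We first state the two lemmas on which the theory rests.

\begin{lemma}\label{lem:dual}
For finite $T$ and real $m\ge0$, $\Psi_m(V)$ is the minimum of $\E F(y)$ over all signals $y$ that are $m$-admissible on $V$.
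\end{lemma}

\begin{lemma}\label{lem:hash}
Fix $k_0$. Let $P:\F^n\to\F^N$ be onto with kernel $\R(G)$. There is a constant $C=C(q,d,k_0)$ such that the following holds with probability tending to $1$ as $r\to\infty$, uniformly in $m\le n$. We have $N\le n-m+\sqrt r$, and every product source $Y$ with $k\le k_0$ columns satisfies
\[
\Theta(Y)-Cr^{2/3}\le H(PY)\le\Theta(Y),\qquad
\Theta(Y):=\min_{L\subseteq\F^k}\big\{H(Y_L)+N(k-\dim L)\big\}.
\]
\end{lemma}

Our main result says that the priced subproblems decompose almost every coupled system.

\begin{thm}\label{thm:main}
There is an $m_0=m_0(q,d,\epsilon)$ such that the following hold whenever $m_0\le m\le n$.
\begin{enumerate}[(a)]
\item With probability at least $1-\epsilon$, we have $J^*\le\Phi_m+\epsilon\Gamma r$ for all instances simultaneously.
\item For each instance, we have $J^*\ge\Phi_m-\epsilon\Gamma r$ with probability at least $1-\epsilon$.
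\item If $w=0$, then $\Phi_m$ can be computed to within $\epsilon\Gamma r$ in $O(r+\log T)$ arithmetic operations, or in $O(r)$ if $T=\infty$. The constant depends only on $q$, $d$ and $\epsilon$.
\end{enumerate}
\end{thm}

Part (b) cannot hold for all initial states at once, as Example \ref{ex:one} shows. The worst initial state is nevertheless covered. Applying (b) to a maximizer of $\Phi_m$ and (a) to all states gives $|\max_{x_0}J^*-\max_{x_0}\Phi_m|\le\epsilon\Gamma r$ with probability at least $1-2\epsilon$.

We next consider perturbations of small rank. By Lemma \ref{lem:dual}, $\Psi_0(V)$ is the expected cost of a signal whose rows are independent and uniform on $V$. Hence $\Phi_0\le\overline J$ is the cost of the best such random dither.

\begin{thm}\label{thm:pert}
Every instance satisfies the following.
\begin{enumerate}[(a)]
\item For $1\le m\le n$ and a constant $C=C(q,d)$,
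\[
0\le\Phi_0-\Phi_m\le C\,\Gamma r\min\big\{(Tm/r)^{1/2},\,(m/r)^{1/3}\big\}.
\]
Consequently, if $m\to\infty$ and $m/r\to0$, the loss incurred by ignoring the shared inputs is $\overline J-J^*=\overline J-\Phi_0+o(\Gamma r)$ in probability.
\item If $T$ is finite, $\gamma>0$, and $\Psi_0(V)\ge\overline J+\gamma\Gamma r$ for all $V\ne\{0\}$, then $J^*=\overline J$ with probability at least $1-q^{mT}e^{-2\gamma^2r}$.
\end{enumerate}
\end{thm}

Call $g_i$ a \emph{support cost} if it is a nondecreasing function of the set of nonzero coordinates of $x_i$ in a given basis of $\X_i$. Weighted Hamming costs are examples.

\begin{thm}\label{thm:policy}
Fix $\epsilon$ and a finite $T$. There are a constant $m_1$ and a randomized algorithm, with running time polynomial in $r$, with the following property. For $m_1\le m\le n$ and each instance with horizon $T$ and support costs, the algorithm returns inputs of cost at most
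\[
J^*+\Big(\epsilon+\frac{dT}{\log_2q}\Big)\Gamma r
\]
with probability at least $1-\epsilon$ over $G$ and its own random choices.
\end{thm}

Finally, for finite $T$, let $J^*_{\rm wc}=\max_wJ^*$ and $\Psi_m^\circ=\Psi_m(\F^T)$. The latter does not depend on $w$, because admissibility on $\F^T$ is invariant under translation.

\begin{thm}\label{thm:robust}
Consider instances with finite horizon.
\begin{enumerate}[(a)]
\item Every $G\in\F^{n\times m}$ satisfies $J^*_{\rm wc}\ge\Psi_m^\circ$.
\item For $m_0\le m\le n$, with probability at least $1-\epsilon$, we have $J^*_{\rm wc}\le\Psi^\circ_m+\epsilon\Gamma r$ for all instances simultaneously.
\item Suppose that $\alpha=1$, $D_i=0$, and each $(A_i,E_i)$ is controllable. For $\tau>0$, let $q^{-\lambda_i(\tau)/\tau}$ be the Perron eigenvalue of the matrix indexed by $\X_i$ with entries
\[
\Pi_i(x,x')=q^{-g_i(x)/\tau-d}\,\#\{c\in\F^d:A_ix+E_ic=x'\}.
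\]
Then $|\Psi^\circ_m-(T+1)\lambda^*|\le dr$, where $\lambda^*=\sup_{\tau>0}\{\sum_i\lambda_i(\tau)-m\tau\}$.
\end{enumerate}
\end{thm}

\begin{remark}
If the subsystems and their initial states are identical, $\Psi_m^\circ/r$ depends on $m$ and $r$ only through $m/r$. A block diagonal repetition of one coupling from part (b) is therefore within $\epsilon\Gamma r$ of the best coupling of the same size. It satisfies (\ref{eq:range}) with respect to clusters of fixed size. In this setting, designing a system to be exactly decomposable costs almost nothing.
\end{remark}

\section{Derivation of Results}\label{sec:proofs}

We use three standard facts.
\begin{enumerate}[(F1)]
\item \emph{The Gibbs principle.} $\smin^\tau_c\phi(c)$ is the minimum of $\E\phi(c)+\tau(d-H(c))$ over random vectors $c\in\F^d$.
\item \emph{Bounded differences} \cite{McDiarmid,Marton}. Let $\theta$ be a function of $r$ independent variables that changes by at most $1$ when one variable changes. Each of the events $\theta\ge\E\theta+\Delta$ and $\theta\le\E\theta-\Delta$ has probability at most $e^{-2\Delta^2/r}$. Under another law, whose relative entropy with respect to the original one is $D$ nats, the mean of $\theta$ differs by at most $\sqrt{rD/2}$.
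\item \emph{Subadditivity.} Making the blocks of a random signal independent, with the same marginals, preserves $\E F(y)$ and does not decrease any $H(yM)$.
\end{enumerate}

\subsection{Duality and Reduction to Bounded Horizons}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Fix a basis matrix $W_0$ of $V$ and write $y=YW_0$. Since $H(Y_L)=\sum_iH((Y_i)_L)$ is concave in the laws of the blocks, minimizing $\E F(YW_0)$ subject to (\ref{eq:adm}) is a convex program on a compact set. The uniform law is feasible. By the minimax theorem, the value of the program is $\sup_{\nu\ge0}Q(\nu)$, where
\[
Q(\nu)=\min_Y\Big\{\E F(YW_0)+\sum_L\nu_L\big[(n-m)\dim L-H(Y_L)\big]\Big\}
\]
and $Y$ ranges over all product sources.

The pair $(Y_L,Y_{L'})$ determines $Y_{L+L'}$, and each of its members determines $Y_{L\cap L'}$. Hence $H(Y_{L+L'})+H(Y_{L\cap L'})\le H(Y_L)+H(Y_{L'})$, while the dimensions satisfy the corresponding equality. Moving equal weights from $L,L'$ to $L+L',L\cap L'$ therefore does not decrease $Q$. If $L$ and $L'$ are incomparable, it strictly increases $\sum_L\nu_L(\dim L)^2$. Given $\nu$, maximize this sum over the compact set of multipliers that have the same total weight and at least the same value of $Q$. The maximizer is supported on a chain.

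We may thus assume that $\nu$ is supported on the spaces $L_j=\langle a_1,\dots,a_j\rangle$ for some basis $a_1,\dots,a_k$ of $\F^k$. Put $c_{ij}=Y_ia_j$, $W=[a_1\cdots a_k]^{-1}W_0$ and $\tau_j=\sum_{l\ge j}\nu_{L_l}$. Then $(W,\tau)$ is a price on $V$, and every price arises in this way. By the chain rule, the expression in braces equals
\[
\sum_i\Big\{\E F_i([c_{i1}\cdots c_{ik}]W)+\sum_j\tau_j\big[d-H(c_{ij}\mid c_{i1},\dots,c_{i,j-1})\big]\Big\}-m\sum_j\tau_j .
\]
Minimizing over the conditional laws of $c_{ik},\dots,c_{i1}$ in turn, and using (F1), gives $Q(\nu)=\sum_iJ_i(W,\tau)-m\sum_j\tau_j$.
\end{proof}

\begin{prop}\label{prop:closure}
The class of signals that are $m$-admissible on some subspace is closed under right multiplication by fixed matrices and under concatenation of independent signals. For $\alpha<1$, the finite horizon values of $\Phi_m$ converge as $T\to\infty$.
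\end{prop}

\begin{proof}
If $y$ is admissible on $V$, then $yM$ is admissible on $VM$ by definition. Next let $Y=[Y'\ Y'']$, where $Y'$ and $Y''$ are independent, satisfy (\ref{eq:adm}), and have $k'$ and $k''$ columns. For $L\subseteq\F^{k'}\oplus\F^{k''}$, let $L'=L\cap\F^{k'}$ and let $L''$ be the projection of $L$ to $\F^{k''}$. Then
\[
H(Y_L)\ge H(Y'_{L'})+H(Y_L\mid Y')=H(Y'_{L'})+H(Y''_{L''})\ge(n-m)\dim L .
\]
Deleting the last column and appending a zero column are right multiplications. By Lemma \ref{lem:dual}, passing from horizon $T$ to $T+1$ therefore increases $\Phi_m$ by an amount between $0$ and $\alpha^{T+1}r$.
\end{proof}

Let $\pi(z)$ be the least common multiple of the monic polynomials of degree $d$ over $\F$, and let $\delta=\deg\pi$. By the Cayley--Hamilton theorem, $\pi(A_i)=0$ for all $i$. Let $\xi_t$ be the free response, that is, the trajectory of (\ref{eq:sys}) with $v=0$ and $y=0$.

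Given $\ell\ge2\delta$, cut the horizon at the times $t_j=j\ell<T$. The $j^{th}$ \emph{window} of an instance $\Sigma$ is the instance $\Sigma_j$ with initial state $\xi_{t_j}$, horizon $\min\{\ell,T-t_j\}$, and the disturbance shifted by $t_j$. Its constant $\Gamma_j$ satisfies $\sum_j\alpha^{t_j}\Gamma_j\le2\Gamma$.

\begin{prop}\label{prop:window}
Let $Q$ denote either $\Phi_m$, or $J^*$ for an arbitrary fixed $G$. Then
\[
\Big|Q(\Sigma)-\sum_j\alpha^{t_j}Q(\Sigma_j)\Big|\le\frac{2\delta}{\ell}\,\Gamma r .
\]
\end{prop}

\begin{proof}
It suffices to treat finite $T$ and pass to the limit. In both cases $Q$ is the minimum of $\E F(y)$ over a class of signals with the two closure properties of Proposition \ref{prop:closure}. For $J^*$, this is the class of signals with columns in $\R(G)$.

The signal before a time $t\ge\delta$ contributes $\sum_{s<t}A_i^{t-1-s}E_iy_{i,s}$ to $x_{i,t}$. Reducing the powers of $A_i$ modulo $\pi$ gives a signal supported on $[t-\delta,t)$ with the same contribution. We call it the \emph{compression at $t$}. It is obtained by right multiplication with a matrix that does not depend on $i$. Private inputs can be compressed in the same way.

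Take independent optimal signals for the windows, together with their optimal private inputs. In every window except the last, subtract from both their compressions at the end of the window. The window now ends at $\xi_{t_{j+1}}$, and only its last $\delta$ states have changed. The concatenation is thus a solution for $\Sigma$.

Conversely, take an optimal solution for $\Sigma$ and restrict it to each window. For $j\ge1$, add the compression at $t_j+\delta$ of everything applied before $t_j$. From time $t_j+\delta$ on, the trajectory of $\Sigma_j$ agrees with that of $\Sigma$. In a window with $j\ge1$ and horizon less than $\delta$, use zero inputs instead.

In either direction, the additional cost is at most $\delta r\sum_{j\ge1}\alpha^{t_j-\delta}$. Each term $\alpha^{t_j-\delta}$ is at most the average of $\alpha^t$ over $t_{j-1}\le t<t_j-\delta$. The sum is therefore at most $\Gamma/(\ell-\delta)\le2\Gamma/\ell$.
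\end{proof}

\subsection{The Entropy of a Random Linear Image}

In this subsection, $r$ is large, $s=\lceil r^{2/3}\rceil$, and $Y$ is a product source with $k\le k_0$ columns. Implied constants depend only on $q$, $d$ and $k_0$. The idea is that a new random row of $P$ extracts almost $k$ units of entropy, unless the earlier rows have almost revealed some combination of the columns of $Y$. In that case we condition on this combination and use induction on $k$.

\begin{prop}\label{prop:row}
Let $S=P'Y$ for a fixed matrix $P'$, and suppose that $H(Ya\mid S)>2s$ for all nonzero $a\in\F^k$. Then, with probability at least $1-rq^{-s}$, a uniformly random row vector $h\in\F^n$ takes a value for which
\[
H(hY\mid S)\ge k-6q^k/r .
\]
\end{prop}

\begin{proof}
Fix $a\ne0$. Call an outcome $z$ of $Y$ \emph{heavy} if $\Pr[Ya=za\mid S=P'z]\ge q^{-s}$. We claim that $Y$ is heavy with probability less than $1/r$.

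Suppose not. Let $\hat Y$ be a heavy outcome that differs from $Y$ in as few blocks as possible, chosen by a fixed rule. Let $\Delta$ be the number of these blocks. By (F2),
\[
1/r\le\Pr[\Delta=0]\le e^{-2(\E\Delta)^2/r},
\]
so $\E\Delta\le\sqrt{r\ln r}$. The difference $Z=Y-\hat Y$ has $\Delta$ nonzero blocks. Subadditivity and concavity of entropy give $H(Z)=O(\sqrt r\log^{3/2}r)\le s$. Given $S$ and $Z$, we know $P'\hat Y=S-P'Z$. Since $\hat Y$ is heavy, this leaves at most $q^s$ possibilities for $\hat Ya$, and hence for $Ya$. Thus $H(Ya\mid S)\le H(Z)+s\le2s$, a contradiction.

Now let $\chi$ be a nontrivial additive character of $\F$, and put $b_a=\E[\chi(hYa)\mid S]$. Write $b_a=b_a'+b_a''$, where $b_a''$ is the contribution of the heavy outcomes. By the claim, $\E_S|b''_a|^2\le1/r$ for every $h$. By orthogonality of characters, $\E_h|b'_a|^2$ is the sum of the squares of those conditional probabilities of $Ya$ that are below $q^{-s}$. It is therefore at most $q^{-s}$. By Markov's inequality,
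\[
\sum_{a\ne0}\E_S|b'_a|^2\le q^k/r
\]
for all but a fraction $rq^{-s}$ of the vectors $h$. Shannon entropy dominates collision entropy, so for these $h$ Parseval's identity gives
\[
k-H(hY\mid S)\le\E_S\log\Big(1+\sum_{a\ne0}|b_a|^2\Big)\le\frac{4q^k}{r\ln q}\le\frac{6q^k}{r}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:alt}
Let $P\in\F^{N\times n}$ be uniformly random, with $N\le n$. With probability at least $1-q^{-r}$, every product source $Y$ with $k\le k_0$ columns satisfies at least one of
\begin{equation}\label{eq:alt}
H(PY)\ge Nk-O(s),\qquad\quad H(Ya\mid PY)\le3s\ \text{ for some }a\ne0 .
\end{equation}
\end{prop}

\begin{proof}
First fix $Y$ and reveal the rows of $P$ in order. Say that a row \emph{fails} if the hypothesis of Proposition \ref{prop:row} holds for the matrix of the earlier rows, but the conclusion does not hold for this row. Given the earlier rows, this has probability at most $rq^{-s}$. The probability that at least $s$ rows fail is therefore at most $(nrq^{-s})^s\le q^{-s^2/2}$.

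Suppose that fewer than $s$ rows fail and that $H(Ya\mid PY)>2s$ for all $a\ne0$. Then the hypothesis held at every row, and the chain rule gives $H(PY)\ge Nk-ks-6dq^k$.

There are $q^{O(r\log r)}$ product sources whose block probabilities are multiples of $r^{-3}$. Since $s^2\ge r^{4/3}$, a union bound covers all of them. Every product source is within total variation distance $O(r^{-2})$ of one of these. By Fano's inequality, this approximation changes the entropy of any function of $Y$ by $o(1)$, which proves (\ref{eq:alt}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hash}]
The kernel of $G$ has expected size at most $2$. Hence $N\le n-m+\sqrt r$ except with probability $2q^{-\sqrt r}$. Given $N$, the subspace $\R(G)$ is uniformly distributed, as is the kernel of a uniformly random surjection onto $\F^N$. A uniformly random $N\times n$ matrix is onto with probability greater than $1/4$, and for given $N$ property (\ref{eq:alt}) depends only on its kernel. So (\ref{eq:alt}) holds for our $P$ and all $Y$, except with probability $4q^{-r}$. The rest of the proof is deterministic.

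Given $Y_L$, the matrix $PY$ takes at most $q^{N(k-\dim L)}$ values. This proves the upper bound. We prove $H(PY)\ge\Theta(Y)-O(s)$ by induction on $k$, the case $k=0$ being trivial. Under the first alternative in (\ref{eq:alt}), it follows from $\Theta(Y)\le Nk$.

Under the second alternative, change the basis of $\F^k$ so that $Y=[Y'\ e]$ with $e=Ya$. Then
\begin{equation}\label{eq:peel}
H(PY)\ge H(PY,e)-3s=H(e)+H(PY'\mid e)-3s .
\end{equation}
Conditionally on $e=z$, the matrix $Y'$ is again a product source. The induction hypothesis, which covers all product sources, gives
\[
H(PY'\mid e=z)\ge\min_{L\subseteq\F^{k-1}}\big\{H(Y'_L\mid e=z)+N(k-1-\dim L)\big\}-O(s).
\]
When $z$ is distributed as $e$, the quantity $H(Y'_L\mid e=z)=\sum_iH((Y'_i)_L\mid e_i=z_i)$ is a sum of $r$ independent bounded terms. Its standard deviation is $O(\sqrt r)$. There are boundedly many subspaces $L$, so exchanging the minimum with the expectation over $z$ costs $O(\sqrt r)$. Finally, $H(e)+H(Y'_L\mid e)=H(Y_{L\oplus\langle a\rangle})$. Substituting in (\ref{eq:peel}) gives $H(PY)\ge\Theta(Y)-O(s)$.
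\end{proof}

\subsection{The Decomposition Theorem}

The next proposition turns admissible random signals into actual inputs.

\begin{prop}\label{prop:cover}
Fix $k_0$ and $\epsilon$. If $m\le n$ is large enough in terms of $q,d,k_0,\epsilon$, the following holds with probability at least $1-\epsilon$. For all $k\le k_0$, all $f(Y)=\sum_if_i(Y_i)$ with $f_i:\F^{d\times k}\to[0,1]$, and all product sources $Y$ satisfying (\ref{eq:adm}),
\[
\min_{U\in\F^{m\times k}}f(GU)\le\E f(Y)+\epsilon r .
\]
\end{prop}

\begin{proof}
Note that $r\ge m/d$ is large. Round the values of each $f_i$ down to multiples of $\epsilon/4$, at a cost of $\epsilon r/4$. There remain at most $e^{C_1r}$ pairs $(k,f)$, where $C_1$ does not depend on $r$. Choose an integer $K\ge8(C_1+1)/\epsilon^2$, and write $G=[G'\ G'']$, where $G''$ has $Kk_0$ columns. Condition on a value of $G'$ for which Lemma \ref{lem:hash} holds, and let $P$ be the corresponding map.

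Since $N\le n-m+O(\sqrt r)$, condition (\ref{eq:adm}) gives $\Theta(Y)\ge Nk-O(\sqrt r)$. Let $X$ be independent of $Y$ and uniform among the $n\times k$ matrices with columns in $\R(G')$. Then
\begin{equation}\label{eq:near}
H(Y+X)=H(PY)+(n-N)k\ge nk-O(r^{2/3}).
\end{equation}
Define $\theta(Z)=\min_{U'}f(Z+G'U')$. This function changes by at most $1$ when one block of $Z$ changes, and $\theta(Y+X)\le f(Y)$. Let $Z$ be uniform on $\F^{n\times k}$. By (\ref{eq:near}), the law of $Y+X$ has relative entropy $O(r^{2/3})$ with respect to that of $Z$. Hence (F2) gives
\[
\E\theta(Z)\le\E f(Y)+O(r^{5/6})\le\E f(Y)+\epsilon r/4 .
\]
Again by (F2), $\theta(Z)$ exceeds its mean by $\epsilon r/4$ with probability at most $e^{-\epsilon^2r/8}$. This event depends on $(k,f)$ but not on $Y$.

Disjoint groups of columns of $G''$ supply $K$ independent copies of $Z$. By the choice of $K$, with probability at least $1-e^{-r}$, every rounded pair $(k,f)$ has a copy for which the event does not occur. For that copy, $\theta(Z)\le\E f(Y)+\epsilon r/2$. Since every $Z+G'U'$ has the form $GU$, the result follows.
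\end{proof}

\begin{prop}\label{prop:lower}
For each instance with finite horizon, $m\ge1$ and $\eta>0$,
\[
\Pr[J^*<\Phi_m-\eta\Gamma r]\le q^{T^2-\eta m}.
\]
\end{prop}

\begin{proof}
Choose an optimal $U$ in (\ref{eq:JF}) as a function of $G$. Fix a subspace $V$, and let $\mathcal A$ be the event that $U$ has row space $V$ and $J^*<\Phi_m-\eta\Gamma r$. Suppose that $\Pr[\mathcal A]=q^{-\beta}>0$.

Let $M$ have $j\ge1$ columns with $\dim(VM)=j$. It suffices to test admissibility on such matrices. On $\mathcal A$, the matrix $UM$ has rank $j$. There are at most $q^{mj}$ such matrices, and $G$ maps each fixed one to a uniformly random matrix. Conditionally on $\mathcal A$, each value of $GUM$ therefore has probability at most $q^{\beta-(n-m)j}$. Its entropy is then at least $(n-m-\beta)j$. By (F3) and Lemma \ref{lem:dual},
\[
\Phi_m-\eta\Gamma r>\E[J^*\mid\mathcal A]\ge\Psi_{m+\beta}(V).
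\]
By (\ref{eq:Phi}), $\Psi_m(V)$ is convex in $m$, and by Lemma \ref{lem:dual} it lies in $[0,\Gamma r]$. Hence
\[
\Psi_m(V)-\Psi_{m+\beta}(V)\le\frac\beta m\big(\Psi_0(V)-\Psi_m(V)\big)\le\frac\beta m\Gamma r .
\]
Since $\Phi_m\le\Psi_m(V)$, we get $\beta>\eta m$. There are at most $q^{T^2}$ subspaces $V$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\ell=\lceil16\delta/\epsilon\rceil$. By Proposition \ref{prop:window},
\begin{equation}\label{eq:split}
\Big|J^*-\Phi_m-\sum_j\alpha^{t_j}\big[J^*(\Sigma_j)-\Phi_m(\Sigma_j)\big]\Big|\le\epsilon\Gamma r/4 .
\end{equation}

(a) Apply Proposition \ref{prop:cover} with $k_0=\ell$ and with $\epsilon/4$ in place of $\epsilon$. For any window of any instance, take an optimal admissible signal $YW$ and put $f_i(Y_i)=F_i(Y_iW)/\Gamma_j$. The resulting shared input $UW$ shows that $J^*(\Sigma_j)\le\Phi_m(\Sigma_j)+\epsilon\Gamma_jr/4$. Now use (\ref{eq:split}) and $\sum_j\alpha^{t_j}\Gamma_j\le2\Gamma$.

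(b) Let $\eta=\epsilon^2/8$, and take $m_0$ so large that $q^{\ell^2-\eta m_0}\le\eta$. By Proposition \ref{prop:lower}, the positive part of $\Phi_m(\Sigma_j)-J^*(\Sigma_j)$ has expectation at most $2\eta\Gamma_jr$. The sum of these positive parts, with weights $\alpha^{t_j}$, has expectation at most $4\eta\Gamma r$. By Markov's inequality, it exceeds $\epsilon\Gamma r/2$ with probability at most $\epsilon$. Now use (\ref{eq:split}).

(c) If $w=0$, then $\xi_t$ depends only on $z^t$ modulo $\pi$. So the sequence $\xi_t$ is eventually periodic, and there are at most $q^\delta+1$ distinct windows. Their total weights are geometric sums, computable in $O(1+\log T)$ operations, or in $O(1)$ if $T=\infty$. Each window has boundedly many matrices $W$. The soft minimum is nonexpansive in $\phi$ for the maximum norm, and by (F1) it is $d$-Lipschitz in $\tau$. By Hoeffding's lemma, it is within $O(\ell^2/\tau)$ of the mean of $\phi$. We may therefore cap the temperatures and round them down to a fixed finite grid, with an error of at most $\epsilon/4$ in each $J_i$. This does not decrease $-m\sum_j\tau_j$. It remains to solve a bounded number of subproblems of bounded size for each $i$.
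\end{proof}

\subsection{Perturbations, Policies and Disturbances}

\begin{proof}[Proof of Theorem \ref{thm:pert}]
(a) Clearly $\Phi_m\le\Phi_0$. For finite $T$, a source satisfying (\ref{eq:adm}) has relative entropy at most $Tm\ln q$ nats with respect to the uniform law. By (F2) and Lemma \ref{lem:dual},
\[
\Psi_0(V)-\Psi_m(V)\le\Gamma\sqrt{Tmr\ln q/2}
\]
for every $V$. This gives the first bound. Applying it in each window and using Proposition \ref{prop:window}, we obtain for every horizon
\[
\Phi_0-\Phi_m\le4\delta\Gamma r/\ell+2\Gamma\sqrt{\ell mr\ln q/2}.
\]
The choice $\ell=2\delta\lceil(n/m)^{1/3}\rceil$ gives the second bound. The last assertion follows from Theorem \ref{thm:main}.

(b) For a fixed $U\ne0$ with row space $V$, the rows of $GU$ are independent and uniform on $V$. So $F(GU)$ has mean $\Psi_0(V)$, and (F2) gives $\Pr[F(GU)\le\overline J]\le e^{-2\gamma^2r}$. Sum over $U$.
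\end{proof}

The algorithm below ends with a linear solve, in the manner of Prange's information set method \cite{Prange}. The decomposition tells us which linear system to solve.

\begin{proof}[Proof of Theorem \ref{thm:policy}]
Let $\eta$ be a small constant multiple of $\epsilon$. Tabulate the functions $F_i$ and round their values to multiples of $\eta\Gamma$. This leaves boundedly many types of subsystems. By concavity of entropy, subsystems of the same type may be given the same law in Lemma \ref{lem:dual}. A search over $V$ and over a fixed finite grid of laws thus finds a basis matrix $W$ and a product source $Y$ with
\[
H(Y_L)\ge(n-m)\dim L-\eta r\ \text{ for all }L,\qquad \E F(YW)\le\Phi_m+3\eta\Gamma r .
\]

Sample $Y$. For each $i$, compute an optimal trajectory for the signal $Y_iW$ by a fixed rule. Let $\sigma_i$ record which of its coordinates vanish at times $1,\dots,T$. Let $\Lambda_i$ be the set of $Y_i'\in\F^{d\times k}$ for which, under the signal $Y_i'W$, some private inputs make all these coordinates vanish. This is an affine subspace that contains $Y_i$ and depends only on $\sigma_i$. Since $g_i$ is a support cost, $F_i(Y_i'W)\le F_i(Y_iW)$ on $\Lambda_i$.

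Write $(\Lambda_i)_L$ for the image of $\Lambda_i$ under restriction to $L$. The pattern $\sigma_i$ takes at most $2^{dT}$ values, so
\[
\E\dim(\Lambda_i)_L\ge H((Y_i)_L\mid\sigma_i)\ge H((Y_i)_L)-dT/\log_2q .
\]
By (F2), with probability tending to $1$ we have $F(YW)\le\Phi_m+4\eta\Gamma r$ and
\[
\sum_i\dim(\Lambda_i)_L\ge(n-m)\dim L-(2\eta+dT/\log_2q)\,r\quad\text{for all }L .
\]
Apply Lemma \ref{lem:hash} to the uniform law on $\Lambda=\prod_i\Lambda_i$. For this law, entropies are dimensions. For large $r$, the affine space $P\Lambda$ thus has codimension at most $(3\eta+dT/\log_2q)r$ in $\F^{N\times k}$.

The map $P$ is onto. So, as long as $P\Lambda\ne\F^{N\times k}$, replacing some $\Lambda_i$ by all of $\F^{d\times k}$ increases $\dim P\Lambda$. Do this until $P\Lambda=\F^{N\times k}$. By Gaussian elimination, find $Y'\in\Lambda$ with $PY'=0$, and then $U$ with $GU=Y'$. Return the shared input $UW$ and the corresponding optimal private inputs. Each replacement adds at most $\Gamma$ to the cost, which is therefore at most $\Phi_m+(7\eta+dT/\log_2q)\Gamma r$. Proposition \ref{prop:lower} completes the proof.
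\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
(a) Let $w$ be uniformly random, let $U$ be optimal for $w$, and put $y=GU+w$. If $P$ is onto with kernel $\R(G)$, then $PyM=PwM$. Hence $H(yM)\ge(n-m)\rank M$. Applying (F3) and Lemma \ref{lem:dual} to the instance without disturbance gives $\E_wJ^*\ge\Psi^\circ_m$.

(b) This follows from Theorem \ref{thm:main}(a), since $\Phi_m\le\Psi_m^\circ$ for every $w$.

(c) Take $w=0$. By controllability, a change of the initial state of subsystem $i$ can be undone from time $d$ on by adding a fixed signal. This changes its cost by at most $d$.

For $W=I$ and a constant temperature $\tau$, we have $J_i=-\tau\log(\Pi_i^{T+1}\mathbf 1)(x_{i,0})$. The smallest row sum of a nonnegative matrix is at most its Perron eigenvalue. So $J_i\ge(T+1)\lambda_i(\tau)$ for some initial state. Translating the signal shows that $J_i\ge(T+1)\lambda_i(\tau)-d$ for every initial state. Hence $\Psi_m^\circ\ge(T+1)\lambda^*-dr$.

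For the converse, call a random pair $(x,c)\in\X_i\times\F^d$ \emph{stationary} if $A_ix+E_ic$ has the law of $x$. The matrix $\Pi_i$ is irreducible. Writing its positive eigenvector as $q^{-\psi/\tau}$ gives
\[
\lambda_i(\tau)+\psi(x)=g_i(x)+\smin_c^\tau\psi(A_ix+E_ic).
\]
Averaging this identity and using (F1) shows that $\lambda_i(\tau)$ is the minimum of $\E g_i(x)+\tau(d-H(c\mid x))$ over stationary pairs. By the minimax theorem, there are stationary pairs $(x_i,c_i)$ with $\sum_i\E g_i(x_i)=\lambda^*$ and $\sum_iH(c_i\mid x_i)\ge n-m$.

Run the corresponding Markov chains independently from a stationary initial state $x'$. They produce a signal $y$ with expected cost $(T+1)\lambda^*$. Each column of $y$ has entropy at least $n-m$ given $x'$ and the earlier columns. Any matrix $M$ can be column-reduced so that its nonzero columns have their last nonzero entries at distinct times. The chain rule then gives $H(yM\mid x')\ge(n-m)\rank M$. Now add to each block the signal that compensates for starting at $x_{i,0}$ instead of $x'_i$. The blocks remain independent and the entropies given $x'$ do not change. The new signal is thus admissible on $\F^T$, and its expected cost is at most $(T+1)\lambda^*+dr$.
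\end{proof}

\section{Illustrative Examples}\label{sec:examples}

In all three examples $D_i=0$, and $h_q$ denotes the $q$-ary entropy function. The first shows three ways in which a small perturbation can act.

\begin{example}\label{ex:one}
Let $q=2$, $d=1$, $w=0$, $x_{i,t+1}=x_{i,t}+y_{i,t}$, and let $g_i$ be the Hamming cost. Suppose that $x_0$ has $pr$ nonzero entries. Define $\rho\in[0,\frac12]$ by $h_2(\rho)=1-m/r$. At each time $t\ge1$, the sum of the first $t$ coordinates either vanishes on $V$ or does not. In the first case the stage cost is $pr$. In the second, admissibility gives $H(x_t)\ge r-m$, so the expected stage cost is at least $\rho r$. Either $V=\{0\}$ or a single impulse attains the smaller bound at all times. Hence
\[
\Phi_m=pr+(\Gamma-1)\,r\min\{p,\rho\},\qquad\text{whereas}\qquad\underline J=pr,\quad\overline J=\Gamma pr .
\]
If $p<\frac12$, then $\Phi_m=\overline J$ until $m/r$ reaches $1-h_2(p)$. If $p>\frac12$, an arbitrarily small ratio $m/r$ gains a constant fraction of the cost. If $p=\frac12$, the gain is of order $\Gamma\sqrt{mr}$, so the square root in Theorem \ref{thm:pert}(a) is sharp for fixed $T$. Finally, an initial state in $\R(G)$ can be steered to zero in one step. This is why Theorem \ref{thm:main}(b) is stated for each instance separately.
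\end{example}

The second example shows how the spectrum of $A$ enters through the waveforms.

\begin{example}
Let $q=3$, $d=1$, $E_i=1$, $w=0$ and $m\le r/2$, with the Hamming cost. Half of the subsystems have $A_i=1$ and start at $0$. The others have $A_i=-1$ and start at $1$. Define $\rho\in[0,\frac23]$ by $h_3(\rho)=1-2m/r$. As in Example \ref{ex:one}, the second half has expected stage cost at least $\rho r/2$ under any admissible signal. The single waveform $(1,-1,0,\dots,0)$ attains this bound from time $2$ on. It represents the polynomial $z-1$, so the first half returns to zero whatever its coefficients are. These coefficients can be left uniform, and the whole entropy budget goes to the second half. Thus $\Phi_m=\Gamma\rho r/2+O(r)$, while $\overline J=\Gamma r/2$.
\end{example}

The last example applies Theorem \ref{thm:robust}.

\begin{example}
Let $q=2$. Each subsystem is a shift register that stores the last two bits it received, and it pays $1$ when both equal $1$. The Perron eigenvalue of $\Pi_i$ is that of
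\[
\frac12\begin{bmatrix}1&1\\1&2^{-1/\tau}\end{bmatrix},
\]
which decreases to $(1+\sqrt5)/4$ as $\tau\to0$. Hence $\lambda^*=0$ exactly when
\[
m/r\ge1-\log_2\frac{1+\sqrt5}{2}\approx0.306 .
\]
For a fixed ratio above this threshold, almost every coupling makes the worst-case average cost per subsystem tend to zero as $r,T\to\infty$. For a fixed ratio below it, no coupling does.
\end{example}

\section{Future Work}\label{sec:future}

We do not know an efficiently checkable property of $G$ that implies the conclusion of Theorem \ref{thm:main}(a). Such a property would be the counterpart of (\ref{eq:range}) for priced decompositions. It also remains to treat sparse random couplings, where message passing might produce policies for general costs, as well as perturbations of $A$ and disturbances that are not known in advance.

\end{document}
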